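# Growth thresholds for iterations of asymptotically quasi-nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

**AMS Classification:** 47H09, 47J26, 46B20

**Abstract**

The iteration $x_{n+1}=(1-\beta_n)x_n+\beta_nf^n(x_n)$ for asymptotically quasi-nonexpansive mappings $f$ with summable constants is usually studied under two assumptions: the space is uniformly convex, and all $f^n$ share one Lipschitz constant. We determine how these assumptions trade off against each other. Let $(\lambda_n)$ be nondecreasing and unbounded. In an infinite-dimensional Banach space $X$, the iteration with steps bounded away from $0$ and $1$ satisfies $\liminf\|x_n-f(x_n)\|=0$ for all such $f$ with $\operatorname{Lip}(f^n)=O(\lambda_n)$ if and only if $\sum\delta_X(c/\lambda_n)=\infty$ for all $c\in(0,1]$. Here $\delta_X$ is the modulus of convexity. For compact convex sets in an $L_p$-space of dimension at least three, $1<p<\infty$, the exact condition for convergence to a fixed point is $\sum\lambda_n^{-\max(2,p)}=\infty$. With the steps $1/(2\lambda_n)$, the condition $\sum1/\lambda_n=\infty$ suffices in every uniformly convex space. If this last series converges and $\lambda_n/n$ is nondecreasing, every prescribed sequence of steps fails for some mapping in Euclidean $3$-space.

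## 1 Introduction

Let $C$ be a convex subset of a real normed space $X$ with $\dim X\ge2$, and let $f:C\to C$. We write $B_X$ for the closed unit ball and

$$\delta_X(t):=\inf\{1-\|(x+y)/2\|: x,y\in B_X,\ \|x-y\|\ge t\}.$$

**Definition 1.1** *A point $\bar x\in C$ is a center of $f$ if there are $k_n\ge0$ with $\sum k_n<\infty$ and*
$$\|f^n(y)-\bar x\|\le(1+k_n)\|y-\bar x\|\qquad(y\in C,\ n\ge0).\tag{1}$$
*We call $f$ asymptotically quasi-nonexpansive if $\operatorname{Fix}(f)\neq\emptyset$ and (1) holds, with one summable sequence $(k_n)$, for all $\bar x\in\operatorname{Fix}(f)$. If $k_n\equiv0$ can be taken, $f$ is quasi-nonexpansive.*

**Definition 1.2** *A growth sequence is a nondecreasing sequence $\lambda=(\lambda_n)_{n\ge1}$ in $[1,\infty)$. The mapping $f$ has growth $\lambda$ if $\operatorname{Lip}(f^n)\le L\lambda_n$ for some $L\ge1$ and all $n\geq1$.*

We study Schu's version [12] of the Krasnoselski-Mann iteration, with summable errors:
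$$x_0\in C,\qquad x_{n+1}=(1-\beta_n)x_n+\beta_nf^n(x_n)+e_n\in C,\qquad\sum\|e_n\|<\infty,\tag{2}$$
where $\beta_n\in[0,1]$. The steps are *balanced* if $1/k\le\beta_n\le1-1/k$ for some $k$ and all $n$.

Kohlenbach and Lambov [7, Theorem 1.5] prove that $\|x_n-f(x_n)\|\to0$ if $X$ is uniformly convex, the steps are balanced, and $f$ has a center and *bounded* growth. Bounded growth is automatic for the asymptotically nonexpansive mappings of [4]. For the quasi-nonexpansive classes it is a strong restriction, which already excludes the twist $z\mapsto e^{i(1+|z|)}z$ of the unit disc.

The bound in [7] has the modulus of convexity and the Lipschitz constant as separate inputs. This suggests a question: *how much growth of the iterates can a given amount of convexity pay for?*

**Theorem 1.3** *Let $X$ be an infinite-dimensional Banach space and $\lambda$ an unbounded growth sequence. The following are equivalent.*

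1. *$\sum_n\delta_X(c/\lambda_n)=\infty$ for every $c\in(0,1]$.*
2. *For every selfmapping $f$ of a convex subset of $X$ that has a center and growth $\lambda$, every iteration (2) with balanced steps satisfies $\liminf\|x_n-f(x_n)\|=0$.*
3. *The same conclusion holds for all quasi-nonexpansive $f:B_X\to B_X$ of growth $\lambda$ with $\operatorname{Fix}(f)=\{0\}$, when $\beta_n\equiv1/2$ and $e_n\equiv0$.*

**Corollary 1.4** *An infinite-dimensional Banach space is uniformly convex if and only if condition 2 holds for some unbounded growth sequence.*

**Theorem 1.5** *Let $X$ be an $L_p$-space of dimension at least three, $1<p<\infty$, and let $\lambda$ be a growth sequence. Then*
$$\sum\lambda_n^{-\max(2,p)}=\infty$$
*holds if and only if, for every asymptotically quasi-nonexpansive selfmapping of growth $\lambda$ of a compact convex subset of $X$, every iteration (2) with balanced steps converges to a fixed point.*

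In a Hilbert space of dimension at least three, growth $\sqrt{n\log n}$ is therefore allowed and growth $\sqrt n\log n$ is not. Smaller steps move the threshold to one that is the same for all uniformly convex spaces.

**Theorem 1.6** *Let $\lambda$ be a growth sequence.*

1. *Let $X$ be uniformly convex, $\sum1/\lambda_n=\infty$, and $\beta_n=1/(2\lambda_n)$ for $n\geq1$. If $f$ has a center and growth $\lambda$, then $\liminf\|x_n-f(x_n)\|=0$. If moreover $C$ is compact and $f$ is asymptotically quasi-nonexpansive, then $(x_n)$ converges to a fixed point.*
2. *Let $\sum1/\lambda_n<\infty$ with $\lambda_n/n$ nondecreasing. For every sequence $(\beta_n)$ in $[0,1]$ there are a quasi-nonexpansive selfmapping $f$ of a closed ball in Euclidean $\mathbb R^3$, of growth $\lambda$, and a starting point such that (2) with $e_n\equiv0$ satisfies $\inf_n\|x_n-f(x_n)\|>0$.*

The closest earlier results are [7] and Qihou's theorem for compact sets [11]. Both assume a modulus of continuity common to all $f^n$; a concluding remark in [7] allows this modulus to be arbitrary. The quantitative extensions [8, 9] concern asymptotically nonexpansive mappings, whose growth is bounded.

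The abstract of [13] asserts strong convergence for compact asymptotically quasi-nonexpansive mappings without mentioning a condition on the iterates. Theorem 1.5 shows that some such condition is needed (take the second mapping in [13] to be the identity).

Our positive results come from the method of [7, 11, 12], run with variable Lipschitz constants. The main work lies in the converses, which show that this method loses nothing. They use the retraction theorem of Benyamini and Sternfeld [2] and an inequality of Figiel [3].

## 2 A construction of mappings with slowly growing iterates

The counterexample for Theorem 1.3 is close to $-\mathrm{id}$ along the iteration. For even $n$ it is then easy to have $f^n(x_n)$ close to $x_n$. For odd $n$, the point $x_n$ must in addition be carried slowly through a half turn. This section provides the half turn.

We write $a\lesssim b$ or $a=O(b)$ for an inequality with an absolute constant, and $a\asymp b$ if also $b\lesssim a$.

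For each plane (two-dimensional subspace) $P\subset X$, fix an Auerbach basis and extend its coordinate functionals by the Hahn-Banach theorem. This gives $X=P\oplus Y$ and identifies $P$ with $\mathbb C$. Write $x=(\zeta,u)$ and $\|x\|_P:=\max(|\zeta|,\|u\|)$, so that $\|x\|_P\asymp\|x\|$. The radial map
$$\mathcal R(x):=\frac{\|x\|}{\|x\|_P}\,x,\qquad \mathcal R(0):=0,$$
is odd, preserves rays, and satisfies $\|\mathcal Rx\|_P=\|x\|$. Both $\mathcal R$ and $\mathcal R^{-1}$ are $O(1)$-Lipschitz.

We treat two cases together. In each we define a background mapping $F_\emptyset$ and, for an open interval $I$, a region $U(I)$.

* **Case I.** $X$ is an infinite-dimensional Banach space and all planes are allowed. Put $F_\emptyset:=-\mathrm{id}$ and $U(I):=\{x:\|x\|\in I\}$.
* **Case II.** $\dim X=3$ and only one fixed plane $P$ is allowed. Let $F_\emptyset$ be the conjugate by $\mathcal R$ of $(\zeta,u)\mapsto(-\zeta,0)$, and put $U(I):=\mathcal R^{-1}\{|\zeta|\in I\}$.

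In both cases $F_\emptyset$ does not increase norms, fixes only $0$, has $O(1)$-Lipschitz iterates, and leaves $U(I)$ and its complement invariant.

**Theorem 2.1 ([2]; see also [1, Chapter 3])** *The unit ball of an infinite-dimensional Banach space admits a Lipschitz retraction onto the unit sphere, with a constant independent of the space.*

**Lemma 2.2** *Let $h$ and $h_b$ ($b$ in an index set) be $L$-Lipschitz mappings of $X$, with $h_b=h$ outside pairwise disjoint sets $U_b$. The mapping that equals $h_b$ on each $U_b$ and $h$ elsewhere is $3L$-Lipschitz.*

**Proof** If $x\in U_b$, $x'\in U_{b'}$ and $b\ne b'$, then
$$h_b(x)-h_{b'}(x')=(h_b(x)-h_b(x'))+(h(x')-h(x))+(h_{b'}(x)-h_{b'}(x')).$$
In all other cases a single one of the given mappings applies to both points. •

**Proposition 2.3** *Let $P$ be an allowed plane, $I\subset[1/2,1]$ an open interval, $U=U(I)$, $0<\tau\le1/16$, and $T\ge1$ an integer. Let $A,Z\subset P$ be nonempty finite sets with $\operatorname{dist}(A,Z)\gtrsim\tau$, all of whose points have norms in $I$ at distance at least $\tau$ from the endpoints. Then there is $F:X\to X$ such that:*

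* *(a) $\|F(x)\|\le\|x\|$, $\operatorname{Fix}(F)=\{0\}$, $F(U)\subset U$, and $F=F_\emptyset$ outside $U$;*
* *(b) $\operatorname{Lip}(F^m)\lesssim1+\min(m,T)/(T\tau)$ for all $m\ge1$;*
* *(c) $\operatorname{dist}(A,\,F(X)\cup(X\setminus U))\gtrsim\tau$;*
* *(d) $F^2(y)=y$ and $\|F(y)+y\|\lesssim\tau$ for $y\in Z$;*
* *(e) there is an $O(1)$-Lipschitz map $y\mapsto\hat y$ from $Z$ to $U$ with $\|\hat y\|=\|y\|$, $\|\hat y-y\|\lesssim\tau$, and $F^n(\hat y)=y$ for all odd $n\ge T$.*

**Proof** Conjugating by $\mathcal R$, we may assume that the norm is $\|\cdot\|_P$. Fix a unit vector $u_0\in Y$ and put
$$\rho=\rho(\zeta):=\min\{\tau,\operatorname{dist}(|\zeta|,\mathbb R\setminus I)\}.$$

*A retraction.* In Case I let $\Omega:=\{(\zeta,u):\|u\|\ge\rho\}$ and $\iota:=-\mathrm{id}$. Extend the retraction of Theorem 2.1 for $Y$ by the identity outside $B_Y$, and write it as $\mathrm{id}+\eta$. Then $\eta$ is $O(1)$-Lipschitz, is bounded by $2$, and vanishes where $\|u\|\ge1$. Define
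$$Q(\zeta,u):=(\zeta,\ u+\rho\,\eta(u/\rho)),$$
reading $\rho\,\eta(u/\rho)$ as $0$ when $\rho=0$. For $0<\rho<\rho'$ and $\|u\|<\rho'$ we have
$$\|\rho\eta(u/\rho)-\rho'\eta(u/\rho')\|\le2(\rho'-\rho)+\rho\operatorname{Lip}(\eta)\|u\|(1/\rho-1/\rho')\lesssim\rho'-\rho.$$
For $\|u\|\ge\rho'$ both terms on the left vanish. Hence $Q$ is an $O(1)$-Lipschitz retraction onto $\Omega$. It preserves norms, because $\rho>0$ forces $|\zeta|\ge1/2$.

In Case II let $\Omega:=\{(\zeta,tu_0):\rho\le t\le2\rho\}$ and $\iota(\zeta,u):=(-\zeta,u)$. Let $Q$ replace $t$ by the nearest point of $[\rho,2\rho]$. This retraction is $O(1)$-Lipschitz and does not increase norms.

*A twist that stops.* On $\Omega$ put
$$v:=(2\rho-\|u\|)_+,\qquad v_m:=(v-m\tau/T)_+,\qquad\kappa:=\frac{2\pi}{\tau(T+1)}.$$
The function $v$ is $3$-Lipschitz and $0\le v\le\min(\tau,\|u\|)$. Define $G:\Omega\to\Omega$ as the identity where $v=0$, and elsewhere by
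$$G(\zeta,u):=\Big(e^{i\kappa v}\zeta,\ u+(v-v_1)\frac u{\|u\|}\Big).$$
This map preserves norms, commutes with $\iota$, and replaces $v$ by $v_1$. Therefore
$$G^m(\zeta,u)=\Big(e^{i\kappa(v_0+\dots+v_{m-1})}\zeta,\ u+(v-v_m)\frac u{\|u\|}\Big).$$
The second component is $O(1)$-Lipschitz, since $v-v_m$ is $3$-Lipschitz and lies in $[0,\|u\|]$. The angle is $3\kappa\min(m,T)$-Lipschitz and vanishes when $|\zeta|\ge1$. So $G^m$ obeys the bound in (b).

If $v=\tau$, then $v_0+\dots+v_{T-1}=\tau(T+1)/2$. Consequently
$$G^n(-\zeta,\tau u_0)=(\zeta,2\tau u_0)\qquad\text{whenever }\rho(\zeta)=\tau\text{ and }n\ge T.\tag{3}$$

*A shear.* Choose $1\le\Lambda\lesssim1$ such that $\psi(\zeta):=2(\tau-\Lambda\operatorname{dist}(\zeta,Z))_+$ vanishes on $A$. It also vanishes when $|\zeta|\notin I$. Put
$$\Psi(\zeta,u):=(\zeta,\ u+\psi(\zeta)(1-4\|u\|)_+u_0).$$
For fixed $\zeta$ the perturbation is $1/2$-Lipschitz in $u$. Thus $\Psi$ is a bijection, and $\Psi^{\pm1}$ are $O(1)$-Lipschitz. It moves points by at most $2\tau$. It preserves norms, since it moves only points with $|\zeta|\ge1/2$ and $\|u\|<1/4$. Finally, it fixes $A$ pointwise and sends $(\zeta,0)\in Z$ to $(\zeta,2\tau u_0)$.

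Now define $F:=\Psi^{-1}\iota GQ\Psi$. Then
$$F^m=\Psi^{-1}\iota^mG^mQ\Psi,$$
which proves (b).

A fixed point of $\iota GQ$ lies in $\Omega$. It has $v=0$, since otherwise $\|u\|$ would increase. So it is fixed by $\iota$, and the only such point of $\Omega$ is $0$. The rest of (a) follows directly from the definitions.

Points of $A$ have $\rho=\tau$. They are thus at distance at least $\tau/2$ from $\Omega\supset\Psi F(X)$, and at least $\tau$ from $X\setminus U$. This proves (c).

For $y=(\zeta,0)\in Z$, the point $\Psi(y)$ lies in $\Omega$ and has $v=0$, which gives (d). Put $\hat y:=\Psi^{-1}\iota(-\zeta,\tau u_0)$. Then (e) follows from (3), since $\iota^{n+1}=\mathrm{id}$ for odd $n$. •

## 3 Some auxiliary lemmata

**Lemma 3.1** *The modulus $\delta=\delta_X$ has the following properties.*

1. *([10, Section 1.e]) $\delta(t)/t$ is nondecreasing and at most $1/2$.*
2. *(Figiel [3]) $\delta(s)/s^2\lesssim\delta(t)/t^2$ for $0<s\le t\le1$. In particular $\delta(s)\lesssim s^2$.*
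3. *(Groetsch [5]) $\|(1-\beta)x+\beta y\|\le1-2\beta(1-\beta)\delta(\|x-y\|)$ for $x,y\in B_X$ and $\beta\in[0,1]$.*

The next lemma is the argument of Schu [12] and of [7, Lemma 3.6], with the dependence on $n$ and $\beta_n$ retained.

**Lemma 3.2** *Let $\operatorname{Lip}(f^n)\le l_n$ with $l_n\ge1$, and put $s_n:=\|x_n-f^n(x_n)\|$. For $n\geq1$,*
$$\|x_{n+1}-f(x_{n+1})\|\le s_{n+1}+l_1(1+\beta_nl_n)s_n+2l_1l_n\|e_n\|.$$

**Proof** The left side is at most $s_{n+1}+l_1\|f^n(x_{n+1})-x_{n+1}\|$. Moreover,
$$\begin{aligned}\|f^n(x_{n+1})-x_{n+1}\|&\le l_n\|x_{n+1}-x_n\|+\|f^n(x_n)-x_{n+1}\|\\&\le l_n(\beta_ns_n+\|e_n\|)+s_n+\|e_n\|.\qquad\bullet\end{aligned}$$

**Lemma 3.3** *Let $\delta$ be the modulus of convexity of a normed space, and let $\lambda$ be an unbounded growth sequence with $\sum\delta(c/\lambda_n)<\infty$ for some $c\in(0,1]$. There are integers $T_j\ge1$ such that*
$$\sum_jT_j\,\delta(2^{-j})<\infty\qquad\text{and}\qquad 2^j\,\frac{\min(m,T_j)}{T_j}\le\frac{2\lambda_m}c\quad(j\ge0,\ m\ge1).$$

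**Proof** Put $S_i:=\min\{n\ge1:\lambda_n\ge c2^i\}$ and $T_j:=\sum_{i=0}^j2^{j-i}S_i$. By Lemma 3.1(1),
$$\sum_i(S_i-1)\delta(2^{-i})=\sum_n\ \sum_{i:\,2^{-i}<c/\lambda_n}\delta(2^{-i})\le2\sum_n\delta(c/\lambda_n).$$
Hence $\sum S_i\delta(2^{-i})<\infty$. Lemma 3.1(2) gives $\sum_{j\ge i}2^{j-i}\delta(2^{-j})\lesssim\delta(2^{-i})$, and the first claim follows.

For the second claim, let $i$ be least with $S_i>m$. Then $i\ge1$ and $2^i\le2\lambda_m/c$. If $j<i$, the left side is at most $2^j\le2^i$. If $j\ge i$, it is at most $2^im/S_i\le2^i$. •

For unit vectors $a,b$ put
$$g(a,b):=\|2b-a\|-1\in[0,\|a-b\|].$$
This is the loss of norm that we shall pay for a step from direction $a$ to direction $b$. In a plane $P\cong\mathbb C$ put $w(\theta):=e^{i\theta}/\|e^{i\theta}\|$. Then $\|w(\theta)-w(\theta')\|\asymp|\theta-\theta'|$ for $|\theta-\theta'|\le3\pi/2$.

**Lemma 3.4**

1. *Let $a,b$ be unit vectors with $\|a-b\|\le1/2$, and let $0\le2\Delta\le r\le1$. Then $y:=2(r-\Delta)b-ra$ satisfies $r-2\Delta\le\|y\|\le r-\Delta+g(a,b)$.*
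2. *Let $\tau>0$ be smaller than a suitable absolute constant, and let $\delta_X(\tau)<\gamma\le\delta_X(\tau)+\tau^2$. There are unit vectors $a,b$ with $\tau/4\le\|a-b\|\le\tau$ and $g(a,b),g(b,a)\le6\gamma$.*
3. *The derivative $w'$ has variation $O(1)$ over a period, and $g(w(\theta),w(\theta+h))$ is at most $|h|$ times the variation of $w'$ between $\theta$ and $\theta+2h$.*

**Proof** 1: The lower bound is the triangle inequality. For the upper bound, write $y=(r-2\Delta)(2b-a)+2\Delta(b-a)$.

2: Choose $z,z'\in B_X$ with $\|z-z'\|\geq\tau$ whose midpoint has norm at least $1-\gamma$. After moving both toward the midpoint, we may assume $\|z-z'\|=\tau$. Reflection in the midpoint shows that all points of $[z,z']$ have norm at least $1-2\gamma$.

Let $a,b$ be the normalizations of $\tilde a:=(2z+z')/3$ and $\tilde b:=(z+2z')/3$. Normalizing moves each by at most $2\gamma\lesssim\tau^2$. The claims follow from $2\tilde b-\tilde a=z'$, $2\tilde a-\tilde b=z$ and $\|\tilde a-\tilde b\|=\tau/3$.

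3: The function $N(\theta):=\|e^{i\theta}\|$ is $O(1)$-Lipschitz with $N\asymp1$. Convexity of the norm gives $N''+N\ge0$ in the sense of distributions. So the variation of $N'$ over a period is at most $2\int_0^{2\pi}N\lesssim1$, and the bound for $w'$ follows. Finally, since $\|w(\theta+2h)\|=1$,
$$g(w(\theta),w(\theta+h))\le\|w(\theta+2h)-2w(\theta+h)+w(\theta)\|.\qquad\bullet$$

## 4 Main results

**Theorem 4.1** *Let $f$ satisfy (1) and $\operatorname{Lip}(f^n)\le l_n$, where $l_n\ge1$. Let $(x_n)$ be given by (2), with $\|x_0-\bar x\|\le d$, $d>0$, $\sum k_n\le K$ and $\sum\|e_n\|\le E$. Put $D:=e^K(d+E)$ and, for $0<\varepsilon\le D$,*
$$\omega_n(\varepsilon):=\min_{i\in\{n,n+1\}}\beta_i(1-\beta_i)\cdot\delta_X\Big(\frac{\varepsilon}{3l_1D(1+\beta_nl_n)}\Big).$$
*Then*
$$\sum\big\{\omega_n(\varepsilon):n\ge1,\ \|x_{n+1}-f(x_{n+1})\|\ge\varepsilon\big\}\le K+2.$$

**Proof** Put $a_n:=\|x_n-\bar x\|$. From $a_{n+1}\le(1+k_n)a_n+\|e_n\|$ we get $(1+k_n)a_n\le D$. Both $x_n$ and $f^n(x_n)$ lie within $(1+k_n)a_n$ of $\bar x$. Lemma 3.1(3) and (1) of that lemma therefore give
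$$a_{n+1}\le a_n+k_nD+\|e_n\|-2D\beta_n(1-\beta_n)\delta_X(s_n/D).$$
Summing yields
$$\sum_n\beta_n(1-\beta_n)\delta_X(s_n/D)\le\frac{1+K}2.\tag{4}$$

Suppose $\|x_{n+1}-f(x_{n+1})\|\ge\varepsilon$. Then one of the three terms in Lemma 3.2 is at least $\varepsilon/3$. If it is the first, $\omega_n(\varepsilon)$ is at most term $n+1$ of the series (4). If it is the second, $\omega_n(\varepsilon)$ is at most term $n$. If it is the third, then $\delta_X(t)\le t/2$ gives
$$\omega_n(\varepsilon)\le\frac{\varepsilon}{6l_1l_nD}\le\frac{\|e_n\|}D.$$
The total is at most $(1+K)+E/D\le K+2$. •

Thus an $\varepsilon$-fixed point occurs among $x_2,\dots,x_{N+1}$ as soon as $\sum_{n=1}^N\omega_n(\varepsilon)>K+2$. For bounded growth and balanced steps in a uniformly convex space, only finitely many residuals exceed $\varepsilon$, which recovers [7, Theorem 1.5].

**Corollary 4.2** *Let $f$ have a center and growth $\lambda$. Assume one of the following:*

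* *(a) the steps are balanced and $\sum\delta_X(c/\lambda_n)=\infty$ for all $c\in(0,1]$;*
* *(b) $X$ is uniformly convex, $\beta_n=1/(2\lambda_n)$ for $n\geq1$, and $\sum1/\lambda_n=\infty$.*

*Then $\liminf\|x_n-f(x_n)\|=0$. If $C$ is compact and $f$ is asymptotically quasi-nonexpansive, then $(x_n)$ converges to a fixed point.*

**Proof** Take $l_n=L\lambda_n$ and $c:=\varepsilon/(6L^2\lambda_1D)$. In case (a) we have $\omega_n(\varepsilon)\ge\delta_X(c/\lambda_n)/(2k)$. In case (b) we have $\omega_n(\varepsilon)\ge\delta_X(c)/(4\lambda_{n+1})$. In both cases $\sum\omega_n(\varepsilon)=\infty$ for every $\varepsilon$, and Theorem 4.1 gives the first claim.

Under compactness, a subsequence converges to some $x'\in\operatorname{Fix}(f)$. Applying (1) to $x'$ gives, for $m\ge n$,
$$\|x_m-x'\|\le e^{\sum k_i}\Big(\|x_n-x'\|+\sum_{i\ge n}\|e_i\|\Big).$$
So the whole sequence converges. •

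**Theorem 4.3** *Put $\delta:=\delta_X$ in Case I and $\delta:=\delta_P$ in Case II. Let $\lambda$ be an unbounded growth sequence with $\sum\delta(c/\lambda_n)<\infty$ for some $c\in(0,1]$. Then there are a quasi-nonexpansive $f:B_X\to B_X$ of growth $\lambda$, with $\operatorname{Fix}(f)=\{0\}$, and a starting point for which (2) with $\beta_n\equiv1/2$ and $e_n\equiv0$ satisfies*
$$\liminf\|x_n-f(x_n)\|\ge1.$$

**Proof** We first construct a sequence $x_n=r_nw_n$ with $\|w_n\|=1$. We then construct $f$ so that $f^n(x_n)=y_n:=2x_{n+1}-x_n$. The passage from $x_n$ to $x_{n+1}$ is called step $n$.

Take $(T_j)$ from Lemma 3.3, and let $j_0$ be large, as required below.

*Step 1: the directions.* For $j\ge j_0$, apply Lemma 3.4(2), inside $P$ in Case II, with $\tau=2^{-j}$ and $\gamma=\delta(\tau)+\tau^2/T_j$. This gives unit vectors $a_j,b_j$. Choose an allowed plane containing $a_j$ and $a_{j+1}$. By successively replacing pairs $(a_{j+1},b_{j+1})$ by their negatives, we may assume that the angle $\Theta_j$ from $a_j$ to $a_{j+1}$ in this plane satisfies $\pi/2\le|\Theta_j|\le\pi$.

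Starting with step $0$, divide the steps into consecutive blocks. For each $j=j_0,j_0+1,\dots$ there are two blocks, both of *scale* $\tau=2^{-j}$.

* A *waiting block* in the plane spanned by $a_j,b_j$. Its directions are $a_j,b_j,a_j,\dots,a_j$. Its number of steps is whichever of $T_j+8$, $T_j+9$ is even. Let $\alpha$ be the angle from $a_j$ to $b_j$.
* A *transfer block* in the chosen plane through $a_j,a_{j+1}$. Its directions have arguments $\arg a_j+\nu\alpha$ for $\nu=0,1,3,4,6,7,\dots,3M$, where $\alpha:=\Theta_j/(3M)$. We choose $M\asymp1/\tau$ so that consecutive directions are within $\tau$ of each other.

In both kinds of block, $|\alpha|\asymp\tau$ and $\|w_{n+1}-w_n\|\le\tau$. The arguments have the form $\arg a_j+\nu\alpha$, with $\nu$ alternately congruent to $0$ and $1$ modulo $3$.

Put $g_n:=g(w_n,w_{n+1})\le\tau$. The sum of the $g_n$ over the waiting block is $O(T_j\delta(\tau)+\tau^2)$. Over the transfer block it is $O(\tau)$ by Lemma 3.4(3), since the intervals occurring there have bounded overlap. These bounds are summable in $j$.

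*Step 2: the radii.* In a block of scale $\tau$ with steps $n_0\le n<n_1$, define
$$\Delta_n:=\begin{cases}6\tau,&n=n_0,\\ \tau,&n_0<n\le n_0+6\ \text{ or }\ n=n_1-1,\\ \max(g_n,\Delta_{n+1}/2),&\text{otherwise.}\end{cases}$$
Then $\Delta_n\geq g_n$ and $\Delta_n>0$, and $\Delta_n\le\tau$ for $n\ne n_0$. Within the block,
$$\Delta_{n+1}\le2\Delta_n,\qquad\sum\Delta_n\le26\tau+2\sum g_n.\tag{5}$$
For large $j_0$, the sum of all $\Delta_n$ is at most $1/4$. Put $r_0:=1$ and $r_{n+1}:=r_n-\Delta_n$, so that $r_n\ge3/4$. Lemma 3.4(1) gives
$$r_{n+1}-\Delta_n\le\|y_n\|\le r_{n+1}+g_n\le\|x_n\|.\tag{6}$$

Associate with the block
$$A:=\{x_n:n_0<n\le n_1\},\qquad Z:=\{y_n:n_0\le n<n_1\},\qquad I:=(r_{n_1}-2\tau,\ r_{n_0}-4\tau).$$
By (6), all points of $A\cup Z$ have norms in $[r_{n_1}-\tau,\,r_{n_0}-5\tau]$. For $y_{n_0}$ this uses $r_{n_0}-12\tau=r_{n_0+7}\ge r_{n_1}$. The intervals $I$ lie in $[1/2,1]$. They are pairwise disjoint, because the next block has scale at least $\tau/2$.

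The point $x_{n+1}$ is the midpoint of $x_n$ and $y_n$, and $\|x_{n+1}-x_n\|\le7\tau$. A local branch of the argument has bounded second derivatives away from $0$, so
$$\arg y_n=2\arg x_{n+1}-\arg x_n+O(\tau^2).$$
Both $2\cdot1-0$ and $2\cdot0-1$ are congruent to $2$ modulo $3$. Hence each point of $Z$ has argument $\arg a_j+\nu\alpha+O(\tau^2)$ with $\nu\equiv2\pmod 3$. All the arguments in the block lie in an interval of length at most $3\pi/2$. For large $j_0$ it follows that $\operatorname{dist}(A,Z)\gtrsim\tau$.

*Step 3: the iterates.* Apply Proposition 2.3 to each block, with $T=1$ if $j=j_0$ and $T=T_{j-1}$ if $j>j_0$. Every odd step $n$ of the block then satisfies $n\ge T$, by the length of the preceding waiting block.

Let $F$ be the resulting mapping on each region $U(I)$, and $F_\emptyset$ elsewhere. These regions are disjoint, and they and their complements are invariant. So Lemma 2.2 applies to each iterate $F^m$. Together with (b) and Lemma 3.3, it gives
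$$\operatorname{Lip}(F^m)\lesssim2^{j_0}+\lambda_m/c.$$
Moreover $\|F(x)\|\le\|x\|$ and $\operatorname{Fix}(F)=\{0\}$. By (c), $\operatorname{dist}(A,F(X))\gtrsim\tau$ for each block.

For $n\ge1$, put $z_n:=y_n$ if $n$ is even and $z_n:=\hat y_n$ if $n$ is odd, using the block that contains step $n$. By (d), (e) and (6),
$$F^n(z_n)=y_n,\qquad\|z_n\|\le\|x_n\|.\tag{7}$$

*Step 4: sending $x_n$ to $z_n$.* We construct an $O(1)$-Lipschitz map $J$ such that
$$J(x_n)=z_n\ \ (n\ge1),\qquad J=\mathrm{id}\text{ on }F(X),\qquad\|J(x)\|\le\|x\|.\tag{8}$$
Split each set $A$ into *clusters* $W$, each consisting of the points of $A$ on one ray. If $A$ has scale $\tau$, then $\|z_n-x_n\|\lesssim\tau$ for all $x_n\in A$.

We claim that, on a cluster, $z_n-x_n$ is an $O(1)$-Lipschitz function of $r_n$. Let $x_n,x_m\in W$ with $n<m$. The block is then a waiting block, and $n\equiv m\pmod2$.

If $m=n_1$, then $r_n-r_m\ge\Delta_{n_1-1}=\tau$, and the claim follows from the bound just stated. Otherwise $w_n=w_m$ and $w_{n+1}=w_{m+1}$, so (5) gives
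$$\|y_n-y_m\|\le(r_n-r_m)+2(r_{n+1}-r_{m+1})\le5(r_n-r_m).$$
Since $y\mapsto\hat y$ is $O(1)$-Lipschitz, the claim follows again.

By linear interpolation, extended constantly at both ends, we obtain an $O(1)$-Lipschitz map $V_W:\mathbb R\to X$. It is bounded by $O(\tau)$ and satisfies $V_W(r_n)=z_n-x_n$ for $x_n\in W$.

Different clusters of one block are at distance $\gtrsim\tau$. Clusters of different blocks are separated by their norms. So, for a small absolute $\sigma>0$, the open $\sigma\tau$-neighbourhoods of all clusters are pairwise disjoint and miss $F(X)$. On the neighbourhood of $W$ put
$$J_0(x):=x+\Big(1-\frac{\operatorname{dist}(x,W)}{\sigma\tau}\Big)_+V_W(\|x\|),$$
and let $J_0$ be the identity elsewhere. By Lemma 2.2, $J_0$ is $O(1)$-Lipschitz.

Let $J(x)$ be the radial projection of $J_0(x)$ onto the ball of radius $\|x\|$ about $0$. Radial projection is $2$-Lipschitz in the point and $1$-Lipschitz in the radius. In view of (7), $J$ satisfies (8).

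*Step 5: conclusion.* Let $f:=F\circ J$, restricted to $B_X$. By (8) we have $f^m=F^m\circ J$, so $f$ has growth $\lambda$. Every fixed point of $f$ lies in $F(X)$, where $f=F$. Thus $\operatorname{Fix}(f)=\{0\}$. Since $\|f(x)\|\le\|x\|$, the mapping $f$ is quasi-nonexpansive.

By (7) and (8), $f^n(x_n)=y_n$ for $n\ge1$. Because $f^0=\mathrm{id}$, the iteration started at $x_1$ coincides with $(x_n)$ for all $n\ge1$. Finally, by (d) and (e),
$$\|f(x_n)+x_n\|\le\operatorname{Lip}(F)\|z_n-y_n\|+\|F(y_n)+y_n\|+\|x_n-y_n\|\to0.$$
Therefore $\|x_n-f(x_n)\|\to2\lim r_n\ge3/2$. •

**Proof of Theorem 1.3** The implication $1\Rightarrow2$ is Corollary 4.2(a), and $2\Rightarrow3$ is trivial. Case I of Theorem 4.3 gives $3\Rightarrow1$. •

**Proof of Corollary 1.4** If $X$ is not uniformly convex, $\delta_X$ vanishes near $0$, so condition 1 fails for every $\lambda$. If $X$ is uniformly convex, let $\lambda$ take each value $j=1,2,\dots$ exactly $\lceil1/\delta_X(j^{-2})\rceil$ times. Each $j\ge1/c$ then contributes at least $1$ to the series in condition 1. •

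**Proof of Theorem 1.5** Put $q:=\max(2,p)$. By [6], $\delta_X(t)\ge c_pt^q$ for some $c_p>0$. So sufficiency follows from Corollary 4.2(a).

Conversely, let $\sum\lambda_n^{-q}<\infty$. The space $X$ contains $\ell_p^3$ isometrically. Its plane $P=\ell_p^2$ satisfies $\delta_P(t)\lesssim t^q$. For $p\le2$ this is Lemma 3.1(2), and for $p>2$ one uses the vectors $((1-(t/2)^p)^{1/p},\pm t/2)$. Now apply Case II of Theorem 4.3 to $\ell_p^3$. •

**Proof of Theorem 1.6** Part 1 is Corollary 4.2(b). For part 2 we construct a twist that oscillates rapidly in the radius, and select the starting point by the intermediate value theorem.

*The mapping.* For $n\ge7$ put
$$\varepsilon_n:=n^{-2}\max_{m\le n}\frac{m^2}{\lambda_m},\qquad h_7:=\frac17,\qquad h_{n+1}:=(1-\beta_n)h_n+\frac{\beta_n}n.$$
Since $m^2/\lambda_m\le2\sum_{i\le m}i/\lambda_i$, we have $\sum\varepsilon_n\le4\sum1/\lambda_i<\infty$. Convexity gives $h_{n+1}^2\le h_n^2-\beta_nh_n^2+n^{-2}$, and hence $\sum\beta_nh_n^2<\infty$. We can therefore define
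$$\ell_n:=\varepsilon_n+2\beta_n(h_n^2+n^{-2}),\qquad r_n:=2+\sum_{m\ge n}\ell_m,\qquad r_n':=r_n-\ell_n/2.$$

Let $(b,\xi,\psi)$ be the continuous function of $r\geq0$ with values
$$\Big(\frac1n,\frac n{n+3},0\Big)\text{ at }r_n,\qquad\Big(\frac1n,\frac n{n+3},\frac1n\Big)\text{ at }r_n',$$
which is linear between consecutive such points, constant for $r\ge r_7$, and equal to $(0,1,0)$ for $r\le2$. Then $0\le\psi\le b\le1/7$, and $b$ is nondecreasing.

Write $\mathbb R^3=\mathbb C\times\mathbb R$ with points $(\zeta,u)$, and call $u$ the *height*. Evaluating $b,\xi,\psi$ at $r=|\zeta|$, put
$$\bar u:=\min(u_+,b),\qquad u_m:=\psi+\xi^m(\bar u-\psi)\in[0,b],$$
$$F(\zeta,u):=\big(e^{i(2\pi/3+6\pi u_1)}\zeta,\ u_1\big).$$
Then
$$F^m(\zeta,u)=\big(e^{i(2\pi m/3+\Phi_m)}\zeta,\ u_m\big),\qquad\Phi_m:=6\pi(u_1+\dots+u_m).$$
The map $F$ does not increase $\max(|\zeta|,|u|)$. Its angle of rotation lies in $(0,2\pi)$ and $b(0)=0$, so it fixes only $0$.

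Let $f:=\mathcal R^{-1}F\mathcal R$ on the Euclidean ball of radius $2^7r_7$, where $\mathcal R$ is the radial map of Section 2 for this decomposition. Then $f$ is quasi-nonexpansive with $\operatorname{Fix}(f)=\{0\}$. Since $\mathcal R^{-1}$ multiplies each vector by a factor in $(0,1]$,
$$\text{the height of }f^m(x)\text{ lies in }[0,b(\|x\|)]\qquad(m\ge1).\tag{9}$$

*Growth.* Each $u_i$ is $1$-Lipschitz in $u$, and $m\le\lambda_m$. On $[r_{n+1},r_n]$ we have
$$|\psi'|\lesssim\frac1{n\ell_n},\qquad|b'|+|\xi'|\lesssim\frac1{n^2\ell_n},\qquad1-\xi^i\lesssim\frac{\min(i,n)}n,\qquad i\xi^{i-1}b\le\frac b{1-\xi}\lesssim1.$$
So $u_i$ has Lipschitz constant $O(\min(i,n)/(n^2\ell_n))$ in $r$ on this interval. There, both $u_m$ and $\Phi_m$ have Lipschitz constant
$$\lesssim\frac{m\min(m,n)}{n^2\varepsilon_n}\le\lambda_m.$$
For $m\le n$ the last inequality is the definition of $\varepsilon_n$. For $m>n$ it follows from $\varepsilon_n\ge1/\lambda_n$ and the monotonicity of $\lambda_n/n$. These functions are continuous at $r=2$ and the domain is bounded, so $f$ has growth $\lambda$.

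*The starting point.* Let $x_n(t)$ be the iteration started at $(t,0)$. It is continuous in $t$, and $x_n(0)=0$. We construct $t_7\ge t_8\ge\dots$ such that $\|x_n(t_n)\|=r_n$ and
$$\|x_n(t)\|\le r_n,\quad\text{and the height of }x_n(t)\text{ lies in }[0,h_n],\qquad\text{for }0\le t\le t_n.\tag{10}$$

On points $(\zeta,0)$ with $|\zeta|\ge r_7$, the map $f$ is the rotation by $2\pi/3$. Since $|1-\beta+\beta e^{2\pi in/3}|\ge1/2$ for all $n$ and $\beta\in[0,1]$, we get $\|x_7(2^7r_7)\|\ge r_7$. Let $t_7$ be least with $\|x_7(t_7)\|=r_7$. Then (10) holds for $n=7$, by (9).

Suppose $t_n$ is given. By (9) and (10), the height of $x_{n+1}(t)$ lies in $[0,h_{n+1}]$ for $t\le t_n$. Let $t'$ be the largest $t<t_n$ with $\|x_n(t)\|=r_n'$. For $t\in[t',t_n]$, the point $x:=x_n(t)$ has norm $r\in[r_n',r_n]$ and height at most $1/7$. Hence the first coordinate of $\mathcal Rx$ has modulus $r$, and $\|f^n(x)\|=r$.

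On this range $b=1/n$ and $\sum_{i\ge1}\xi^i=n/3$. At $t_n$ we have $\psi=0$, so $\Phi_n\le2\pi$. At $t'$ we have $u_i\ge(1-\xi^i)/n$, so $\Phi_n\ge4\pi$. Consequently $2\pi n/3+\Phi_n\in2\pi\mathbb Z$ for some $t\in[t',t_n]$.

For this $t$, write $x=(\zeta,u)$ and $f^n(x)=(\zeta',u')$. The two points have equal norms, and $\arg\zeta=\arg\zeta'$. Therefore
$$|\zeta-\zeta'|=\frac{|u^2-u'^2|}{|\zeta|+|\zeta'|}\le|u-u'|,\qquad\|x-f^n(x)\|^2\le2(h_n^2+n^{-2}).$$
It follows that
$$\|x_{n+1}(t)\|^2=r^2-\beta_n(1-\beta_n)\|x-f^n(x)\|^2\ge r^2-\ell_n.$$
Since $\|x_{n+1}(t)\|\le r$ and $r\ge2$, we obtain $\|x_{n+1}(t)\|\ge r-\ell_n/2\ge r_{n+1}$. Let $t_{n+1}$ be least with $\|x_{n+1}(t_{n+1})\|=r_{n+1}$. This completes the induction.

Put $t_\infty:=\lim t_n$. Norms do not increase along the iteration, so $\|x_m(t_n)\|\ge2$ whenever $m\le n$. By continuity, $\|x_m(t_\infty)\|\ge2$ for all $m$. On the compact part of the ball where $\|x\|\ge2$, the function $\|x-f(x)\|$ has a positive minimum. •

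**Concluding remarks:**

1) For unbounded growth on noncompact sets, our results concern $\liminf\|x_n-f(x_n)\|$, that is, the production of approximate fixed points as in [7, Corollary 4.4]. We do not claim that the full sequence of residuals tends to $0$.

2) In finite dimensions, Theorem 4.3 needs dimension at least three and a single plane for which the series converges. We do not know whether the criterion of Theorem 1.3 is exact in every finite-dimensional space of dimension at least two.
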